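# Nonparametric Frontier Estimation in High Dimension: Quasi-Polynomial Sample Size in Lipschitz Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Free Disposal Hull estimator and the robust order-$m$ estimator compare a firm with the firms that dominate it. With $q$ outputs, there may be no such firm until the sample size is exponential in $q$. We show that the full frontier can be estimated from far fewer observations.

We assume a nondecreasing cost function with bounded scale elasticity, and a probability of order $u$ of operating within $u$ of the frontier. Each log-output is an unknown Lipschitz function of arbitrarily many unobserved Gaussian factors, and the means of the log-outputs and of the log-frontier are bounded. Then $\exp\{C\varepsilon^{-2}\log^3(q/\varepsilon)\}$ firms suffice to estimate the frontier and the efficiency scores with average error $\varepsilon$. A fraction $\eta$ of arbitrary outliers adds only $O(\eta)$ to the error.

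For large $q$ and $q^{-1/5}\le\varepsilon\le1/320$, every estimator needs $\exp\{c\varepsilon^{-2}\log^2q\}$ firms. If the distribution of the outputs is known, the sample size for fixed small $\varepsilon$ and large $q$ falls to $(\log q)^{\Theta(\varepsilon^{-2})}$. The results extend to hyperbolic efficiency with several inputs, where free disposability is the only shape restriction.

**Keywords:** cost function, frontier, curse of dimensionality, factor model, robustness, minimax risk.

**JEL Classification:** C13, C14, D20.

## 1 Introduction

Efficiency analysis in the tradition of Farrell (1957) measures a firm against the boundary of the set $\Psi$ of feasible pairs $(x,y)$, where $x$ lists $p$ inputs and $y$ lists $q$ outputs. The basic axiom is free disposability: a feasible plan stays feasible when inputs are raised or outputs are lowered. With a single input,

$$\Psi=\{(x,y)\mid x\ge\varphi(y)\} \tag{1.1}$$

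for a nondecreasing cost function $\varphi$, and the efficiency score of $(x,y)$ is $\varphi(y)/x$. The task is to recover $\varphi$ from $n$ independent firms $(X_i,Y_i)\in\Psi$.

The standard tools are the Free Disposal Hull (FDH) of Deprins, Simar and Tulkens (1984) and its convex counterpart, Data Envelopment Analysis. Their rates are $n^{-1/(p+q)}$ and $n^{-2/(p+q+1)}$ (Park, Simar and Weiner, 2000; Kneip, Park and Simar, 1998). Korostelev, Simar and Tsybakov (1995) give the minimax theory for monotone boundaries in fixed dimension. Both estimators are sensitive to outliers and deteriorate quickly with the dimension.

Cazals, Florens and Simar (2002) replaced $\varphi(y)$ by the order-$m$ frontier, the expected lowest cost among $m$ firms drawn given $Y\ge y$. Their estimator leaves extreme points outside and converges at rate $\sqrt n$ for every fixed $q$. When $m$ grows so as to recover $\varphi$ itself, they obtain the FDH rate again (see also Daouia, Florens and Simar, 2012).

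Even for fixed $m$, the dimension is hidden in the conditioning. If the outputs are independent and continuous, one firm dominates another with probability $2^{-q}$. The FDH and order-$m$ estimators are then undefined at a new firm with probability at least $1-n2^{-q}$.

We ask whether the full frontier can be estimated robustly without exponentially many firms. We impose no additivity, sparsity or convexity. The outputs follow a nonlinear factor model with any number of factors, so they need not be independent, have a density, or lie near a set of low dimension. Under the assumptions of Section 2, for a fixed small average error $\varepsilon$ and large $q$, the answer is as follows.

| Distribution of the outputs | Number of firms needed |
|---|---|
| unrestricted | at least exponential in $q$ (Remark 2.1) |
| factor model, unknown | between $e^{c\varepsilon^{-2}\log^2q}$ and $e^{C\varepsilon^{-2}\log^3q}$ (Theorems 3.1 and 4.1) |
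| factor model, known | between $(\log q)^{c/\varepsilon^2}$ and $(\log q)^{C/\varepsilon^2}$ (Theorem 5.1) |

The second line is our main result. It allows consistent estimation whenever $\log q=o((\log n)^{1/3})$, whereas estimators based on dominating firms require $q=O(\log n)$. It also shows that no polynomial number of firms is enough.

The economic axioms make the log-frontier Lipschitz for the supremum norm, and the closest earlier work concerns Lipschitz functions. Austin (2016), following Friedgut (1998), showed that under suitable product measures, functions that are Lipschitz for this norm nearly depend on few coordinates. Feldman and Vondrák (2016) have related results for set functions. Bizeul and Klartag (2025) determined the entropy of Euclidean Lipschitz functions under the Gaussian law and studied polynomial regression under log-concave designs.

Those arguments approximate the function under a product or log-concave distribution. We approximate the unknown distribution instead, and obtain one finite family of frontiers that serves every distribution in the model. Ideas borrowed for the proofs are credited where they are used.

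Section 2 states the model and constructs this family. Section 3 defines the estimator and bounds its risk, and Section 4 proves the lower bound. Section 5 treats a known output distribution, environmental variables and several inputs. Section 6 concludes.

## 2 A Universal Family of Frontiers

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_2$ for the $L^2$ norm and $\wedge$ for the minimum. The standard normal distribution function is $\Phi$. The positive constants $c,C$ are absolute, $C_b$ depends only on $b$, and all may change from line to line.

Fix $b\ge1$ and $q\ge3$. Put $V=(\log Y^1,\dots,\log Y^q)$ and $f(v)=\log\varphi(e^{v_1},\dots,e^{v_q})$, so that

$$\log X=f(V)+U,\qquad U\ge0. \tag{2.1}$$

**Assumption 2.1** *The function $\varphi$ is positive and nondecreasing, and $\varphi(\lambda y)\le\lambda^b\varphi(y)$ for $\lambda\ge1$.*

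We then call $f$ *admissible*. Since $v\le v'+\|v-v'\|_\infty(1,\dots,1)$, an admissible function satisfies

$$|f(v)-f(v')|\le b\|v-v'\|_\infty. \tag{2.2}$$

**Assumption 2.2** *For some finite $D$, $V$ has the law of $(g_1(G),\dots,g_q(G))$, where $G\sim N(0,I_D)$ and each $g_j$ is $b$-Lipschitz for the Euclidean norm. The units are such that $|EV_j|\le b$ and $|Ef(V)|\le b$.*

Neither $D$ nor the $g_j$ are known, and $G$ is not observed. The assumption covers log-normal outputs with bounded log-variances and any correlation matrix. It also covers Gaussian copulas with Lipschitz marginal transformations, and strongly log-concave laws of $V$ (Caffarelli, 2000). It excludes discrete outputs and Pareto tails.

**Assumption 2.3** *Almost surely, $u/b\le\mathrm{Prob}(U\le u\mid V)\le bu$ for $0\le u\le1$.*

Inefficiency may otherwise depend on the outputs in any way. We measure the error of a function $h$ by

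$$\Delta(h,f)=E\,[\,1\wedge|h(V)-f(V)|\,], \tag{2.3}$$

where $V$ belongs to a new firm. This bounds the mean absolute error of the estimated score $1\wedge(e^{h(V)}/X)$. Let $R_n(q)=\inf_{\hat f}\sup E\Delta(\hat f,f)$ be the minimax risk under Assumptions 2.1–2.3. Let $n^*(\varepsilon,q)$ be the least $n$ with $R_n(q)\le\varepsilon$.

**Remark 2.1** Some restriction on the outputs is necessary. Let $V$ be uniform on the set $A$ of binary vectors with $\lfloor q/2\rfloor$ ones. For $S\subset A$, the admissible function $1\wedge\inf_{a\in S}\max_j(v_j-a_j)$ equals 0 on $S$ and 1 on $A\setminus S$. With $S$ uniformly random, every estimator has average risk at least $(1-n/|A|)/2$.

We use the following standard facts (Ledoux and Talagrand, 1991; O'Donnell, 2014). Here $G,G'$ are independent standard Gaussian vectors, and $F_l$ is the component of degree $l$ in the Hermite expansion of $F$.

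- **(G1)** If $F$ is 1-Lipschitz, then $F(G)-EF(G)$ is sub-Gaussian with variance proxy 1, and $\sum_l l\|F_l\|_2^2\le1$. For $K$ centred sub-Gaussian variables with proxy $\sigma^2$, the expected largest modulus is at most $\sigma\sqrt{2\log 2K}$.
- **(G2)** The operator $M_\rho F(x)=EF(\rho x+\sqrt{1-\rho^2}\,G')$ multiplies $F_l$ by $\rho^l$.
- **(G3)** (Hypercontractivity.) If $\mathrm{Prob}(G\in S)=\pi$, then $G$ and $\rho G+\sqrt{1-\rho^2}\,G'$ both lie in $S$ with probability at most $\pi^{2/(1+|\rho|)}$. A polynomial $P$ of degree $l$ satisfies $EP(G)^4\le9^l\|P\|_2^4$.
- **(G4)** (Sudakov.) If $E\sup_{v\in S}\langle v,G\rangle\le w$, then $S$ has a Euclidean $\delta$-net of log-cardinality at most $Cw^2/\delta^2$.

Let $\mathcal Z_d$ be the set of laws of $(g_1(G),\dots,g_d(G))$, where $G$ has any dimension, each $g_j$ is 1-Lipschitz and $|Eg_j(G)|\le1$. For laws on $\mathbb R^d$, let $W(\mu,\nu)$ be the infimum of $E[1\wedge\|Z-Z'\|_\infty]$ over all couplings of $Z\sim\mu$ and $Z'\sim\nu$.

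**Theorem 2.1** *For $d\ge2$ and $0<\varepsilon\le1/2$ there is a finite set $\mathcal P$ of finitely supported laws, with*

$$\log|\mathcal P|\le\exp\{C\varepsilon^{-2}\log^3(d/\varepsilon)\},$$

*such that every $\mu\in\mathcal Z_d$ satisfies $W(\mu,\nu)\le11\varepsilon$ for some $\nu\in\mathcal P$.*

The random substitution in Step 2 below is adapted from Ghazi, Kamath and Raghavendra (2018), who used it to preserve correlations of polynomials. We need to preserve a whole joint law. For this we use hypercontractivity, in the spirit of Klartag and Regev (2011).

**Proof:** *Step 1: polynomial functions of the factors.* Let $\mu$ be the law of $g(G)$. Put $t=\varepsilon^2/(4\log2d)$ and $\rho=e^{-t}$. Applying (G1) conditionally on $G$ gives

$$E\big\|g(\rho G+\sqrt{1-\rho^2}\,G')-M_\rho g(G)\big\|_\infty\le\sqrt{2(1-\rho^2)\log2d}\le\varepsilon.$$

Let $P_j$ be the Hermite expansion of $M_\rho g_j$ truncated at degree $r=\lceil t^{-1}\log(d/\varepsilon)\rceil$. By (G1) and (G2), $\|M_\rho g_j-P_j\|_2\le\rho^r\le\varepsilon/d$ and $\|P_j\|_2^2\le2$. Hence the law of $P(G)=(P_1(G),\dots,P_d(G))$ is within $2\varepsilon$ of $\mu$.

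*Step 2: few factors.* Partition $[-2d/\varepsilon,2d/\varepsilon]^d$ into equal cubes with side between $\varepsilon/2$ and $\varepsilon$, and take its complement as one more cell. By Markov's inequality, $P(G)$ falls in that last cell with probability at most $\varepsilon$. The number $K$ of cells satisfies $\log K\le Cd\log(d/\varepsilon)$. Put

$$\beta=2\log(K/\varepsilon),\qquad N=\lceil\beta^2/\varepsilon^4\rceil.$$

Let $A$ be a matrix with $\dim G$ rows, $N$ columns and independent $N(0,1/N)$ entries. Let $\sigma,\sigma'$ be uniform on $\{-1,1\}^N$, with $A,\sigma,\sigma'$ independent. Given $\sigma$ and $\sigma'$, the vectors $A\sigma$ and $A\sigma'$ are standard Gaussian with correlation $s=\langle\sigma,\sigma'\rangle/N$.

Fix a cell. Let $\pi$ be its probability under $P(G)$, and let $\pi_A$ be its conditional probability under $P(A\sigma)$ given $A$. Then $E\pi_A=\pi$. If $\pi\ge\varepsilon/K$, (G3) gives

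$$E\pi_A^2\le E\pi^{2/(1+|s|)}\le\pi^2E\pi^{-2|s|}\le\pi^2Ee^{\beta|s|}.$$

We have $Es^2=1/N$ and $Ee^{2\beta|s|}\le2e^{2\beta^2/N}$. By the Cauchy–Schwarz inequality,

$$Ee^{\beta|s|}-1\le E\big[\beta|s|e^{\beta|s|}\big]\le\frac{\beta}{\sqrt N}\sqrt2\,e^{\beta^2/N}\le4\varepsilon^2.$$

Thus $E|\pi_A-\pi|\le2\varepsilon\pi$ for these cells. The remaining cells have total probability at most $\varepsilon$, so $E\sum|\pi_A-\pi|\le4\varepsilon$, the sum being over all cells. Also $E|P(A\sigma)|^2\le2d$. By Markov's inequality we can fix $A$ such that

$$\sum|\pi_A-\pi|\le12\varepsilon,\qquad E_\sigma|P(A\sigma)|^2\le6d. \tag{2.4}$$

We may then couple $P(G)$ and $P(A\sigma)$ so that they share a cell with probability at least $1-6\varepsilon$. Their laws are within $6\varepsilon+\varepsilon+\varepsilon=8\varepsilon$.

*Step 3: counting.* On $\{-1,1\}^N$, each coordinate of $P(A\sigma)$ is a multilinear polynomial of degree at most $r$. There are at most $d(N+1)^r$ coefficients in all. By Parseval's identity and (2.4), they form a vector in the ball of radius $\sqrt{6d}$.

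Take an $\varepsilon$-net of this ball of least cardinality, and let $\mathcal P$ consist of the laws of the corresponding polynomial maps of $\sigma$. This set depends only on $d$ and $\varepsilon$. By Parseval's identity again, moving to the net costs at most $\varepsilon$ in $W$, which gives the total $11\varepsilon$. Finally,

$$\log|\mathcal P|\le d(N+1)^r\log(1+2\sqrt{6d}/\varepsilon),$$

where $N\le(d/\varepsilon)^C$ and $r\le C\varepsilon^{-2}\log^2(d/\varepsilon)$. ■

Each law in $\mathcal P$ can be read as an artificial population of efficient firms. We fit one frontier to each population.

**Definition 2.1** *Take $\mathcal P$ from Theorem 2.1 with $d=q+1$. For a law $\nu$ of $z=(z_0,\dots,z_q)$, put*

$$L_\nu(h)=\int1\wedge|h(b^2z_1,\dots,b^2z_q)-b^2z_0|\,d\nu(z).$$

*For each $\nu\in\mathcal P$, choose an admissible $h_\nu$ that minimizes $L_\nu$ over admissible functions to within $\varepsilon$. The universal family is $\mathcal H_\varepsilon=\{h_\nu\mid\nu\in\mathcal P\}$.*

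**Theorem 2.2** *Under Assumptions 2.1 and 2.2, $\min_{h\in\mathcal H_\varepsilon}\Delta(h,f)\le45b^3\varepsilon$.*

**Proof:** By (2.2), $f\circ g$ is $b^2$-Lipschitz. The law $\mu$ of $(f(V),V)/b^2$ therefore belongs to $\mathcal Z_{q+1}$. Choose $\nu\in\mathcal P$ within $11\varepsilon$ of $\mu$. For every admissible $h$, (2.2) gives

$$|L_\mu(h)-L_\nu(h)|\le2b^3W(\mu,\nu)\le22b^3\varepsilon.$$

Since $L_\mu(h)=\Delta(h,f)$ and $L_\mu(f)=0$,

$$\Delta(h_\nu,f)\le L_\nu(h_\nu)+22b^3\varepsilon\le L_\nu(f)+\varepsilon+22b^3\varepsilon\le45b^3\varepsilon.\quad■$$

## 3 Nonparametric Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. An adversary who has seen the sample may replace at most $\eta n$ observations by arbitrary ones. Define

$$\ell(r)=r\wedge1\quad\text{for }r\ge0,\qquad\ell(r)=2b\quad\text{for }r<0.$$

For a finite family $\mathcal H$, the estimator computed from the possibly altered data is

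$$\hat f\in\arg\min_{h\in\mathcal H}\frac1n\sum_{i=1}^n\ell\big(\log X_i-h(V_i)\big). \tag{3.1}$$

The criterion pulls the frontier towards the data and charges a fixed price for each firm left outside. Like the order-$m$ estimator, $\hat f$ need not envelop the sample.

**Lemma 3.1** *Under Assumption 2.3,*

$$E\Delta(\hat f,f)\le4b^2\Big\{b\min_{h\in\mathcal H}\Delta(h,f)+2\eta+\sqrt{2n^{-1}\log(2|\mathcal H|)}\Big\}.$$

**Proof:** Condition on $V$. Put $z=h(V)-f(V)$ and $\Gamma=E[\ell(U-z)-\ell(U)\mid V]$. If $z\le0$, then

$$\Gamma=\int_0^{|z|\wedge1}\mathrm{Prob}(U<1-s\mid V)\,ds,$$

which lies between $(|z|\wedge1)/(2b)$ and $|z|\wedge1$. If $z>0$, then

$$\ell(U-z)-\ell(U)=2b\,\mathbf 1(U<z)-\big[U\wedge1-(U-z)_+\wedge1\big],$$

and the bracket lies in $[0,z\wedge1]$. Assumption 2.3 then gives $z\wedge1\le\Gamma\le2b^2(z\wedge1)$. With $Q(h)=E\ell(\log X-h(V))$, we obtain

$$\Delta(h,f)/(2b)\le Q(h)-Q(f)\le2b^2\Delta(h,f). \tag{3.2}$$

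Let $Q_n$ be the criterion computed on the unaltered sample. Since $0\le\ell\le2b$, the adversary changes it by at most $2b\eta$ at each $h$. Therefore

$$Q(\hat f)\le\min_{\mathcal H}Q+4b\eta+2\max_{\mathcal H}|Q_n-Q|.$$

By Hoeffding's lemma and (G1), the last maximum has expectation at most $b\sqrt{2n^{-1}\log(2|\mathcal H|)}$. Combining this with (3.2) proves the lemma. ■

**Theorem 3.1** *Let Assumptions 2.1–2.3 hold and let $0<\varepsilon\le1/2$. If*

$$n\ge\exp\{C\varepsilon^{-2}\log^3(q/\varepsilon)\},$$

*then the estimator (3.1) with $\mathcal H=\mathcal H_\varepsilon$ satisfies $E\Delta(\hat f,f)\le C_b(\varepsilon+\eta)$. In particular,*

$$\log n^*(\varepsilon,q)\le C_b\,\varepsilon^{-2}\log^3(q/\varepsilon).$$

**Proof:** By Theorem 2.1, the square root in Lemma 3.1 is at most $\varepsilon$ if $C$ is large enough. Theorem 2.2 bounds the first term. For the last assertion, take $\eta=0$ and replace $\varepsilon$ by $\varepsilon/C_b$. ■

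**Remark 3.1** The estimate is itself a nondecreasing cost function with bounded scale elasticity. Suppose that $\varphi$ is also known to be convex, or to have constant returns to scale. We may then restrict the minimization in Definition 2.1 to such functions. The proofs are unchanged, and the estimate inherits the restriction.

**Remark 3.2** The order of the term $\eta$ is optimal. Take $U$ uniform on $[0,1]$ and compare $f=0$ with $f=\eta/2$. The two samples can be coupled to differ in $\eta n/2$ observations on average. The adversary can thus turn one into the other with probability at least $1/2$, so one of the two risks is at least $\eta/8$.

## 4 A Lower Bound

**Theorem 4.1** *There are absolute constants $c>0$ and $q_0$ such that, for $b\ge1$, $q\ge q_0$ and $q^{-1/5}\le\varepsilon\le1/320$,*

$$\log n^*(\varepsilon,q)\ge c\,\varepsilon^{-2}\log^2q.$$

We build two groups of firms with different minimum costs. No output vector of the costly group is dominated by one of the other group, so both cost levels fit one technology. Yet in a sample of moderate size the outputs of the two groups look alike. The coordinates are truncated distances to random sets, a device from the theory of metric embeddings (Bourgain, 1985; Matoušek, 1996).

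**Proof:** It suffices to construct a random model with $b=1$ on which every estimator has average risk above $\varepsilon$. Let $U$ be uniform on $[0,1]$ and independent of everything else. Put

$$a=10\varepsilon\le\frac1{32},\qquad D=\Big\lfloor\Big(\frac{\log q}{64a}\Big)^2\Big\rfloor,\qquad r=\frac{\sqrt D}4.$$

Let $B\subset\mathbb R^D$ be the centred ball of radius $2\sqrt D$, and suppose that $n\le e^{D/5}$.

*Step 1: the model.* For $j<q$ and each sign, let $\Pi_j^\pm$ be independent homogeneous Poisson processes on $\mathbb R^D$, with one expected point in a ball of radius $r$. Define the $\frac12$-Lipschitz functions

$$w_j^\pm(x)=\min\Big\{2a,\ \tfrac12\big(r-\mathrm{dist}(x,\Pi_j^\pm)\big)_+\Big\}.$$

The factors of a firm are $(\xi,x)\sim N(0,I_{1+D})$. Put $s=5\Phi(\xi)$, which is uniform on $[0,5]$ and 2-Lipschitz in $\xi$. With $\chi(t)=t_+\wedge1$, let

$$V_j=\{1-\chi(s-2)\}\,w_j^-(x)+\chi(s-2)\,w_j^+(x)\quad(j<q),$$

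$$V_q=a\{\chi(s-1)-\chi(s-3)\},$$

$$f(v)=\max\Big\{v_q,\ a\wedge\inf_{x'\in B}\max_{j<q}\big(v_j-w_j^-(x')\big)\Big\}.$$

Each $V_j$ is $\frac12$-Lipschitz in $x$ and $4a$-Lipschitz in $\xi$, hence 1-Lipschitz. The function $f$ is admissible with $b=1$, and all $V_j$ and $f(V)$ lie in $[0,2a]$. Assumptions 2.1–2.3 thus hold for every realization of the Poisson processes.

*Step 2: separation.* Let $E_1$ be the event that

$$\max_{j<q}\big(w_j^+(x)-w_j^-(x')\big)\ge a\quad\text{for all }x,x'\in B.$$

Take an $a$-net of $B$ with at most $(1+4\sqrt D/a)^D$ points. By the Lipschitz property, $E_1$ holds if each pair $(x,x')$ of net points has an index $j$ with $w_j^+(x)=2a$ and $w_j^-(x')=0$. For a given pair and a given $j$, these two events are independent. The second has probability $1/e$. The first has probability

$$1-\exp\{-(1-4a/r)^D\}\ge\tfrac12e^{-32a\sqrt D}\ge\tfrac12q^{-1/2}.$$

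Independence over $j$ gives

$$\mathrm{Prob}(E_1^c)\le(1+4\sqrt D/a)^{2D}\exp\Big\{-\frac{q-1}{6\sqrt q}\Big\}.$$

As $a\ge q^{-1/5}$, the logarithm of the first factor is $O(q^{2/5}\log^3q)$. So $\mathrm{Prob}(E_1^c)\le1/50$ for $q\ge q_0$.

On $E_1$, every firm with $x\in B$ satisfies

$$f(V)=a\chi(s-1). \tag{4.1}$$

Indeed, for $s\le2$ the infimum in $f$ is at most 0, so $f(V)=V_q$. For $2\le s\le3$ we have $V_q=a$. For $s\ge3$ the infimum is at least $a$.

*Step 3: the sample is uninformative.* Give the new firm the index 0. Let $E_2$ be the event that the factor vectors $x_0,\dots,x_n$ lie in $B$ and are more than $2r$ apart. The Chernoff bounds for the $\chi^2_D$ law give

$$\mathrm{Prob}(x_0\notin B)\le e^{-D/2},\qquad\mathrm{Prob}(|x_0-x_1|\le2r)=\mathrm{Prob}(\chi^2_D\le D/8)\le e^{-D/2}.$$

Hence $\mathrm{Prob}(E_2^c)\le(n+1)^2e^{-D/2}\le1/10$ for $q\ge q_0$.

Consider the auxiliary problem in which $f(V_i)$ is replaced by $a\chi(s_i-1)$ for $i=0,\dots,n$, both in the data and in the target. Condition on $x_0,\dots,x_n$ satisfying $E_2$. The values $w_j^\pm(x_i)$ depend only on the Poisson points within distance $r$ of $x_i$, and these balls are disjoint. So $(V_0,s_0)$ is independent of the auxiliary data.

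Moreover, $V_0$ has the same law given $s_0\le1$ as given $s_0\ge4$. Each of these events has probability $1/5$, and the target is 0 on the first and $a$ on the second. Any prediction therefore satisfies

$$E\big[(a\wedge|\text{error}|)\,\mathbf 1_{E_2}\big]\ge\frac a5\,\mathrm{Prob}(E_2)\ge0.18a.$$

By (4.1), the auxiliary and true problems coincide on $E_1\cap E_2$. The true average risk is at least $0.18a-a/50>\varepsilon$. Thus $n^*(\varepsilon,q)>e^{D/5}$, and $D\ge c\varepsilon^{-2}\log^2q$. ■

**Corollary 4.1** *If $n\ge3$ and $q\ge\max\{q_0,(\log n)^3\}$, with $q_0$ a large absolute constant, then*

$$c\,\min\Big\{1,\frac{\log q}{\sqrt{\log n}}\Big\}\le R_n(q)\le C_b\,\frac{(\log q)^{3/2}}{\sqrt{\log n}}.$$

**Proof:** Apply Theorem 4.1 with $\varepsilon$ equal to the left side. Since $\sqrt{\log n}\le q^{1/6}$, this is at least $q^{-1/5}$ for large $q$. Apply Theorem 3.1 with $\varepsilon$ equal to half the right side, for which $\log(q/\varepsilon)\le2\log q$. If that value exceeds $1/2$, the upper bound is trivial. ■

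## 5 Extensions

### 5.1 A known distribution of outputs

Outputs are sometimes recorded for a whole population, while costs are audited for a few units. We idealize this by letting the estimator depend on the law of $V$. Let $n^\circ(\varepsilon,q)$ be the resulting sample size, in the worst case over Assumptions 2.1–2.3.

**Theorem 5.1** *Fix $b\ge1$ and $0<\varepsilon\le1/320$. For all sufficiently large $q$,*

$$(\log q)^{c/\varepsilon^2}\le n^\circ(\varepsilon,q)\le(\log q)^{C_b/\varepsilon^2}.$$

**Proof:** Appendix A shows that, for each law of $V$ and each $\delta\in(0,1)$, the admissible functions with $|Ef(V)|\le b$ have an $L^2$ net of radius $\delta$ and log-cardinality at most $C(\delta,b)(\log q)^{C_b/\delta^2}$. Use this net in Lemma 3.1 with $\delta=\varepsilon/(8b^3)$. The lower bound is proved in Appendix B. ■

By Lemma 3.1, outliers again add only $O(\eta)$ to the risk. Knowledge of the output distribution thus reduces the sample size from superpolynomial to polylogarithmic. Dudley, Kulkarni, Richardson and Zeitouni (1994) showed in an abstract learning problem that such knowledge can matter.

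### 5.2 Environmental variables

Let the frontier depend also on a vector $Z$ of $k$ environmental variables. Suppose that $f(v,z)$ is admissible in $v$ and $b$-Lipschitz in $z$ for the supremum norm. Suppose also that Assumptions 2.2 and 2.3 hold with $(V,Z)$ in place of $V$.

Our upper bounds use admissibility only through (2.2), which now holds with constant $2b$. They therefore remain valid with $q+k$ in place of $q$. No kernel smoothing in $z$ is involved.

### 5.3 Several inputs and outputs

Let $\Psi$ be a nonempty, proper, relatively closed subset of $(0,\infty)^{p+q}$. The hyperbolic efficiency of Färe, Grosskopf and Lovell (1985) is

$$\gamma(x,y)=\inf\{\gamma>0\mid(\gamma x,y/\gamma)\in\Psi\}.$$

The path along which it is measured is indexed by

$$\tilde y=(x^1/x^2,\dots,x^1/x^p,\ x^1y^1,\dots,x^1y^q)\in(0,\infty)^{p+q-1}.$$

**Theorem 5.2** *The set $\Psi$ is free disposal if and only if $\Psi=\{x^1\ge\tilde\varphi(\tilde y)\}$ for a function $\tilde\varphi$ satisfying Assumption 2.1 with $b=1$. In that case $\gamma(x,y)=\tilde\varphi(\tilde y)/x^1$.*

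**Proof:** Use $(x^1,\tilde y)$ as coordinates and let $\Psi$ be free disposal. Increasing $x^1$ at fixed $\tilde y$ raises all inputs and lowers all outputs. So the feasible values of $x^1$ form an interval $[\tilde\varphi(\tilde y),\infty)$. Comparison with one feasible and one infeasible plan shows that $0<\tilde\varphi<\infty$.

Lowering $\tilde y$ at fixed $x^1$ raises inputs or lowers outputs, so $\tilde\varphi$ is nondecreasing. Multiplying $(x^1,\tilde y)$ by $\lambda\ge1$ raises only the first input, so $\tilde\varphi(\lambda\tilde y)\le\lambda\tilde\varphi(\tilde y)$.

Conversely, these last two operations generate all free disposal moves, and both preserve $\{x^1\ge\tilde\varphi(\tilde y)\}$. The formula for $\gamma$ holds because $(\gamma x,y/\gamma)$ has coordinates $(\gamma x^1,\tilde y)$. ■

Impose Assumptions 2.2 and 2.3 on $V=\log\tilde Y$, the log-frontier $\log\tilde\varphi(\tilde Y)$ and $U=-\log\gamma(X,Y)$. Theorems 3.1, 4.1 and 5.1 then hold with $p+q-1$ in place of $q$. Here no bound on returns to scale is assumed, since free disposability supplies it.

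## 6 Conclusions

Under a Lipschitz factor model and a standard condition on the mass near the frontier, exponentially many firms are not needed to estimate the full frontier. The required sample size is quasi-polynomial in the dimension, and its logarithm grows as $\varepsilon^{-2}$ in the range of Theorem 4.1. The same estimator tolerates outliers at the optimal order.

The results have three limitations. The bounds on $\log n^*$ differ by a factor $\log q$, and we have not closed this gap. The error is an average over firms, so nothing is claimed at a prescribed point. Finally, the estimator searches a very large finite family. It establishes what the data can reveal, but it is not a practical algorithm, and the constants are not meant for small $q$.

## Appendix

### A Covering the Frontiers under a Given Distribution

The following lemma is an approximate form of the dimension count for product codes. Let $x_1,\dots,x_l$ be independent standard Gaussian vectors, and write $x_{-i}$ for all of them except $x_i$.

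**Lemma A.1** *Let $\mathcal T$ be a finite set of functions of $(x_1,\dots,x_l)$, let $H\ge1$ and let $\delta>0$. Suppose that for each $i$ and $x_{-i}$ there is a measurably chosen list of at most $e^H$ functions $\psi$ of $x_i$ such that*

$$E\min_\psi E\big[1\wedge|T-\psi|\ \big|\ x_{-i}\big]\le\delta\qquad\text{for all }T\in\mathcal T.$$

*If $E[1\wedge|T-T'|]>2^{l+3}\delta$ for distinct members of $\mathcal T$, then $|\mathcal T|\le2\exp(Hs^{l-1})$, where $s=\lceil H/\delta^2\rceil$.*

**Proof:** Draw independent Gaussian samples $S_2,\dots,S_l$ of size $s$. Encode $T$ by recording, for each $x_{-1}\in S_2\times\dots\times S_l$, the best member of the list for $x_1$. There are at most $\exp(Hs^{l-1})$ codes. A code defines a function $\hat T_1$ for all $x_1$ and for $x_j\in S_j$, $j>1$.

Suppose that $\hat T_{i-1}$ is defined for all $x_1,\dots,x_{i-1}$ and for $x_j\in S_j$, $j\ge i$. For each such $x_{-i}$, let $\hat T_i$ be the member of the list closest to $\hat T_{i-1}$ in the distance $d_S$, the average of $1\wedge|\cdot|$ over $x_i\in S_i$. Write $d$ for the corresponding Gaussian average, and put $\zeta=\max_\psi|d_S(\psi,T)-d(\psi,T)|$. The triangle inequality gives

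$$d(\hat T_i,T)\le\min_\psi d(\psi,T)+2d_S(\hat T_{i-1},T)+2\zeta.$$

Average over fresh Gaussian $x_j$ for $j<i$, over $x_j\in S_j$ for $j>i$, and over the samples. Call the resulting left side $e_i$. In this average $x_{-i}$ is standard Gaussian and independent of $S_i$, so $E\zeta\le\sqrt{(H+\log2)/(2s)}\le\delta$. Thus $e_1\le\delta$ and $e_i\le2e_{i-1}+3\delta$, whence $e_l\le2^{l+1}\delta$.

By averaging over $\mathcal T$ and Markov's inequality, some choice of the samples decodes at least half of $\mathcal T$ with error at most $2^{l+2}\delta$. These functions must have distinct codes. ■

We now construct the net used in Theorem 5.1. The argument measures a set of gradients by its Gaussian width, as in Eldan (2018).

Fix a representation $V=g(G)$, and put $\bar g=g/b$ and $F=f\circ g/b^2$. Then $F$ is 1-Lipschitz and $|EF|\le1$. By (2.2), almost everywhere and for all $u$,

$$|\langle\nabla F,u\rangle|\le\max_j|\langle\nabla\bar g_j,u\rangle|,\qquad|\nabla\bar g_j|\le1. \tag{A.1}$$

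Fix $l\ge1$ and put $\tilde F=F((x_1+\dots+x_l)/\sqrt l)$. Let $T$ be obtained from $\tilde F$ by projecting on Hermite degree one in every $x_i$. The map $F\mapsto T$ is linear, and

$$\|T\|_2^2=l!\,l^{-l}\|F_l\|_2^2. \tag{A.2}$$

Indeed, if $S$ is the constant tensor $\nabla^lF_l$, then $T=l^{-l/2}S(x_1,\dots,x_l)$ and $\|F_l\|_2^2=|S|^2/l!$.

For $0<\rho<1$, the operator $(M_\rho-M_{-\rho})/(2\rho)$ kills even degrees and multiplies odd degree $k$ by $\rho^{k-1}$. Define $T_i$ by applying it to $\tilde F$ in each $x_j$ with $j\ne i$, and projecting on degree one in $x_i$. Then $\|T_i-T\|_2\le\rho^2$.

Gaussian integration by parts gives $T_i=\langle v,x_i\rangle$ with $v=\int\nabla F\,d\lambda$. Here $\lambda$ is a signed combination of nondegenerate Gaussian laws with total variation at most $\rho^{-l}$. It depends on $x_{-i}$ but not on $F$. By (A.1) and (G1), for fixed $x_{-i}$,

$$E\sup_F\langle v,G'\rangle\le\int E\max_j|\langle\nabla\bar g_j,G'\rangle|\,d|\lambda|\le\rho^{-l}\sqrt{2\log2q}.$$

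By (G4), the vectors $v$ have a $\rho^2$-net of log-cardinality at most $H=C\rho^{-2l-4}\log q$. For a finite family of functions $F$, such a net can be chosen measurably by a greedy rule. The corresponding linear functions of $x_i$ satisfy the list hypothesis of Lemma A.1 with $\delta=2\rho^2$.

Now take any finite family whose components $F_l$ are more than $\beta$ apart in $L^2$. By (A.2), (G3) and the Paley–Zygmund inequality, distinct members satisfy $E[1\wedge|T-T'|]\ge c(l,\beta)>0$. Choose $\rho$ with $2^{l+4}\rho^2<c(l,\beta)$. Lemma A.1 bounds the log-cardinality of the family by $C(l,\beta)(\log q)^l$. The components $F_l$ therefore have a $\beta$-net of that log-cardinality.

Finally, let $0<\alpha<1$ and $k=\lceil\alpha^{-2}\rceil$. By (G1), the degrees above $k$ have total norm at most $\alpha$. Approximate $EF$ to within $\alpha$, and each of $F_1,\dots,F_k$ to within $\alpha/k$. This covers the functions $F$ by balls of radius $3\alpha$, with log-cardinality at most $C(\alpha)(\log q)^k$. Choosing one member of the class in each ball that meets it gives a net of admissible functions with radius $6b^2\alpha$, as required. ■

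### B The Lower Bound in Theorem 5.1

We smooth the sign of a random polynomial. A related construction underlies the entropy bounds of Bizeul and Klartag (2025).

Let $k=\lfloor(320\varepsilon)^{-2}\rfloor\ge1$ and $D=\lfloor\log q/\log3\rfloor$, with $q$ so large that $D\ge k$. The unit sphere of $\mathbb R^D$ has a 1-net of at most $3^D$ points. Hence there are unit vectors $\alpha_1,\dots,\alpha_q$ with $\max_j\langle\alpha_j,x\rangle\ge|x|/2$ for all $x$.

Put $V_j=\langle\alpha_j,G\rangle$, and let $U$ be independent and uniform on $[0,1]$. If $F$ is $\frac12$-Lipschitz on $\mathbb R^D$, then

$$f(v)=\inf_x\Big\{F(x)+\max_j\big(v_j-\langle\alpha_j,x\rangle\big)\Big\}$$

is admissible with $b=1$ and satisfies $f(V)=F(G)$. It is therefore enough to find a difficult family of such $F$ with $|F|\le1$.

Let $\tau=(\Phi(G_1),\dots,\Phi(G_D))$, which is uniform on the unit cube. Let $\omega$ range over the $J=\binom Dk$ binary vectors with $k$ ones. For independent uniform signs $\xi=(\xi_\omega,\xi'_\omega)$, put

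$$H(\tau)=J^{-1/2}\sum_\omega\big\{\xi_\omega\cos2\pi\langle\omega,\tau\rangle+\xi'_\omega\sin2\pi\langle\omega,\tau\rangle\big\},$$

$$F=s\,E_{G'}\,\mathrm{sign}\,H(\tau+sG'),\qquad s=\frac1{2\pi\sqrt k}.$$

Then $|F|\le s$. The gradient of $F$ in $\tau$ is $E_{G'}[G'\,\mathrm{sign}\,H(\tau+sG')]$, which has norm at most 1. So $F$ is $\frac12$-Lipschitz in $G$.

We have $\|H\|_2=1$ for every $\xi$, and Khintchine's inequality gives $E_\xi|H(\tau)|\ge3^{-1/2}$ for every $\tau$. The Gaussian smoothing is self-adjoint on periodic functions and multiplies $H$ by $e^{-2\pi^2s^2k}=e^{-1/2}$. Hence

$$E\langle F,H\rangle\ge s\,e^{-1/2}3^{-1/2}\ge0.35s. \tag{B.1}$$

Compare the conditional law of each $\log X_i$ with the uniform law on $[-s,1+s]$. This bounds the mutual information between $\xi$ and the data by $n\log(1+2s)\le n/3$. The signs are independent, so the same bound holds for the sum of their individual mutual informations with the data. By Pinsker's inequality, their squared posterior means have expected sum at most $2n/3$. If $n\le J/16$, it follows that

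$$E\|E(H\mid\text{data})\|_2^2\le\frac n{3J}\le\frac1{48}.$$

Any estimator $\hat F=\hat f(V)$ may be clipped to $[-s,s]$ without increasing its loss. Then $E\langle\hat F,H\rangle\le s/\sqrt{48}\le0.15s$. Together with (B.1), this gives $E\|\hat F-F\|_2^2\ge(s/5)^2$. Since $|\hat F-F|\le2s<1$,

$$E\Delta(\hat f,f)\ge\frac s{50}>\frac1{320\sqrt k}\ge\varepsilon.$$

Thus $n^\circ(\varepsilon,q)>\binom Dk/16$, which exceeds $(\log q)^{k/2}$ for large $q$. ■
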